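# The particle cost of junction tree expansion: sharp worst-case rates for fixed, random and optimal node orders

Claude

*Autonomous unpublished manuscript*

## Abstract

Junction tree expanders lead to sequential Monte Carlo algorithms that build a decomposable graph one node at a time. We determine how many particles such algorithms need to find the posterior mode of a decomposable Gaussian graphical model on $p$ variables, in the worst case over the sample size and the covariance matrix. The graph prior is uniform and the parameter prior is G-Wishart with identity scale. Proposals, intermediate targets and resampling are arbitrary, provided that the particles share one node order, never revise an edge, and use only the data of the nodes added so far.

For a fixed order the answer is $2^{p^2/4+O(p)}$, and for a random order it is $2^{(1/4+o(1))p^2}$. To leading order in the exponent, this is the number of all decomposable graphs. Every constant below $1/4$ is already forced at a polynomial sample size. If the best order is supplied with hindsight, the answer is $(\log p)^{(1+o(1))p}$. The lower bounds use covariance matrices with eigenvalues in $[1/2,2]$, and they also rule out approximating the posterior in total variation.

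## 1 Introduction

A Gaussian graphical model (GGM) describes the conditional independences of a normal vector by an undirected graph. In Bayesian structure learning the graph is unknown, and the object of interest is its posterior distribution. For decomposable graphs and conjugate priors the posterior is explicit up to normalization, see Dawid and Lauritzen [1993]. The difficulty is the size of the space, since by Bender et al. [1985] there are $2^{p^2/4+O(p)}$ decomposable graphs on $p$ nodes.

Green and Thomas [2013] explore this space by a Markov chain on junction trees. Kangas et al. [2014] find the mode by dynamic programming in $O(4^p)$ time, given the clique scores. The manuscript [JTE], whose material is developed in Olsson et al. [2019, 2022], takes a sequential Monte Carlo (SMC) approach. Its junction tree expanders add one node at a time and can generate every decomposable graph. Its simulations show that the output depends on the order of the nodes. It proposes permuting the order as a remedy and leaves the complexity of the method open. This raises two questions: how much can be gained by better expanders and weights, and how much by a better order?

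Weight collapse in high-dimensional particle filters was analysed by Bengtsson et al. [2008]. Closer to our setting, Golowich et al. [2026] give a bound for all particle filters without look-ahead. Over a horizon $H$, such filters need $\Omega(\log H/\log\log H)$ particles even when the value function is known within a constant factor. Their bound concerns general targets and does not address graph posteriors. Our formal model is related to the multi-solution online algorithms of Halldórsson et al. [2002] and the priority branching trees of Alekhnovich et al. [2011]. We know of no published bound of this kind for decomposable graph posteriors.

This paper answers both questions in the worst case, for samplers with a common node order, no revision of edges and no look-ahead. If the order is independent of the data, no such sampler improves the leading exponent of exhaustive enumeration. If the order is optimal, $(\log p)^{(1+o(1))p}$ particles are necessary and sufficient for finding the mode. A good order thus saves almost a factor $p$ in the exponent, but the number of particles still exceeds the running time of dynamic programming.

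Section 2 fixes the notation, and section 3 defines the samplers and states the main theorem. Section 4 develops the Gaussian models used in the lower bounds. Orders independent of the data are treated in section 5 and optimal orders in section 6. Section 7 discusses the scope of the results. The proofs are in the appendix.

## 2 Preliminaries

### Graph theory and notation

Let $V=\{1,\dots,p\}$ with $p\ge4$. The set of decomposable graphs with node set $A\subset V$ is $\mathcal G_A$. The subgraph of $G$ induced by $A$ is $G[A]$, and the set of neighbors of $v$ is $\mathrm{Neig}_G(v)$. A clique is a maximal complete set. A graph is decomposable if and only if it has no chordless cycle of length at least four. Equivalently, its cliques can be arranged in a junction tree, that is, a tree in which the cliques containing any given node are connected. Logarithms are natural unless a base is shown.

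### The graph posterior

The $n\times p$ data matrix $X$ has independent $\mathcal N(0,\Sigma)$ rows, and $X_A$ denotes its columns in $A$. The graph prior is uniform on $\mathcal G_V$. The precision matrix has the G-Wishart prior with identity scale and fixed degrees of freedom $\delta\ge2$. Constants may depend on $\delta$.

A complete set $C$ of size $c$ has marginal likelihood

$$
\phi(C)=\pi^{-nc/2}\,\bigl|I+X_C^TX_C\bigr|^{-(\delta+n+c-1)/2}\prod_{j=0}^{c-1}\frac{\Gamma((\delta+n+j)/2)}{\Gamma((\delta+j)/2)} ,\tag{1}
$$

with $\phi(\emptyset)=1$. The posterior is $\Pi(G)\propto J(G)$, where $J(G)$ is the product of $\phi$ over the cliques divided by its product over the separators. Write $\phi(v|P)=\phi(P\cup\{v\})/\phi(P)$. We use two standard facts, see Lauritzen [1996] and Dawid and Lauritzen [1993].

**(F1)** A graph is decomposable if and only if its nodes can be numbered so that the set $\mathrm{pa}(v)$ of earlier neighbors of each node $v$ is complete. The numbering may start with any given complete set. For every such numbering, $J(G)=\prod_v\phi(v|\mathrm{pa}(v))$.

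**(F2)** Suppose that the node sets of two decomposable graphs $G_1,G_2$ intersect in a set $C$ that is complete in both. Then $G_1\cup G_2$ is decomposable and $J(G_1\cup G_2)=J(G_1)J(G_2)/\phi(C)$.

## 3 Expansion samplers

For an order $\sigma=(v_1,\dots,v_p)$ of $V$, let $A_t=\{v_1,\dots,v_t\}$. We say that $v_t$ arrives at time $t$.

**Definition 1 (Expansion sampler).** Fix $n$ and $p$. An expansion sampler with $N$ particles receives $\sigma$, $X$ and an independent random seed. It produces lists $L_t\subset\mathcal G_{A_t}$ with $|L_t|\le N$, for $t=1,\dots,p$, such that

1. $G\in L_{t+1}$ implies $G[A_t]\in L_t$;
2. $L_t$ is a measurable function of $\sigma$, the seed and $X_{A_t}$.

There is no restriction on computation.

**Example 1.** In Algorithm 3 of [JTE], let $L_t$ consist of the graphs underlying the $N$ junction trees at time $t$. An expander leaves the graph on the old nodes unchanged, and the weights at time $t$ involve only $X_{A_t}$. This is therefore an expansion sampler. It remains one if the expander, backward kernels, targets and resampling scheme are replaced by any others that use only the columns already seen. Locally optimal proposals, tempered targets and beam search are all covered.

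A run *succeeds* if $L_p$ contains a mode of $\Pi$. For $\eta\in(0,1/2)$, it *fails at level $\eta$* if some graph $G\notin L_p$ has $\Pi(G)\ge1-\eta$. In that case it does not succeed, and every weighting of its particles is at total variation distance at least $1-\eta$ from $\Pi$.

Let $N_{\rm fix}(p)$ be the least $N$ with the following property. For every $n$, some expansion sampler with $N$ particles, run in the order $(1,\dots,p)$, succeeds with probability at least $1/2$ for every positive definite $\Sigma$. Define $N_{\rm rand}(p)$ in the same way for an independent, uniformly random order. Define $N_{\rm best}(p)$ by requiring only that, with probability at least $1/2$, the run succeeds for at least one order.

**Theorem 1.** *There are constants $c,C>0$ such that, for all large $p$,*

$$
\lfloor (p-2)^2/4\rfloor-1\le\log_2N_{\rm fix}(p)\le p^2/4+p+C,
$$

$$
\log_2N_{\rm rand}(p)=(1/4+o(1))\,p^2,
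$$

$$
\Bigl(\frac{c\log p}{(\log\log p)^2}\Bigr)^p\le N_{\rm best}(p)\le(C\log p)^p .
$$

*Proof.* See Appendix A.

## 4 Posteriors at the detection threshold

### 4.1 A family of covariance matrices

Partition $V=K\sqcup U$, and let $K$ contain disjoint *blocks* of equal size. Give the nodes of each block $B$ the distinct weights $a_k\in\{2,4,\dots,2^{|B|}\}$. Let $a_B\in\mathbb R^K$ be the vector of these weights, extended by zeros. For $0<\varepsilon\le1/(2\|a_B\|^2)$ and $0<\kappa\le1/(10p)$, put

$$
Q_0=I+\varepsilon\sum_Ba_Ba_B^T,\qquad Q=(Q_0^{-1}-\kappa\mathbf 1\mathbf 1^T)^{-1},\qquad\Sigma_0=\mathrm{diag}(Q,I_U).
$$

The eigenvalues of $Q_0$ lie in $[1,3/2]$ and those of $Q$ in $[1,30/17]$, so $\|Q-Q_0\|\le3\kappa p$. Every off-diagonal entry of $Q^{-1}$ is at most $-\kappa$. We consider

$$
\Sigma=\Sigma_0+\tau M,\qquad\tau=\sqrt{(\log n)/n},\tag{2}
$$

where $M$ is symmetric and vanishes on the diagonal and on $K\times K$. Write $\hat\Sigma=(I+X^TX)/n$ and $\hat M=(\hat\Sigma-\Sigma_0)/\tau$.

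The first lemma is a uniform version of the expansion behind the criterion of Schwarz [1978].

**Lemma 1.** *Let $m\ge\max(1/\kappa,\max_{ij}|M_{ij}|)$ exceed a sufficiently large constant, and let $n\ge m^{20}$. Then $\Sigma$ has eigenvalues in $[1/2,2]$. If moreover $\max_{ij}|\hat M_{ij}-M_{ij}|\le1$, the following hold.*

*(i) The graphs in which $K$ is not complete have total posterior probability at most $1/n$.*

*(ii) For $u\in U$ and $P\subset V\setminus\{u\}$, put $F_u(P)=\hat M_{uP}[(\Sigma_0)_{PP}]^{-1}\hat M_{Pu}-|P|$. Then*

$$
2\log\frac{\phi(u|P)}{\phi(u|P')}=\bigl(F_u(P)-F_u(P')\bigr)\log n+O\bigl(|P\triangle P'|\log p\bigr),
$$

*where the implied constant depends only on $\delta$.*

*Proof.* See Appendix B.

For a subset $W$ of a block and a vector $y$, define

$$
\psi(y,W)=\frac{\varepsilon\,(\sum_{k\in W}a_ky_k)^2}{1+\varepsilon\sum_{k\in W}a_k^2},\qquad f(y,W)=\sum_{k\in W}(y_k^2-1)-\psi(y,W).
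$$

By the Sherman–Morrison formula, $f(y,W)=y_W^T[(Q_0)_{WW}]^{-1}y_W-|W|$. With $M_u$ denoting row $u$ of $M$, define the *limit score*

$$
\Lambda_M(G)=\sum_{\text{edges }uv\text{ of }G\text{ meeting }U}(M_{uv}^2-1)-\sum_{u\in U}\sum_B\psi\bigl(M_u,\mathrm{Neig}_G(u)\cap B\bigr).\tag{3}
$$

**Lemma 2.** *Fix $p$, $Q_0$, $\eta>0$ and a finite set of matrices $M$. Suppose that each $\Lambda_M$ has a unique maximizer $G_M$ among the decomposable graphs in which $K$ is complete. Then there are $\kappa$ and $n$ such that, for each $M$, the matrix (2) has eigenvalues in $[1/2,2]$ and $\mathbb P(\Pi(G_M)\ge1-\eta)\ge1-\eta$.*

*Proof.* See Appendix B.

### 4.2 Encoding and hiding a neighborhood

Split a block as $B=D\sqcup Z$ with $|Z|\ge2$, and call the nodes of $Z$ *keys*. A vector $y\in\mathbb R^B$ *encodes* $S\subset D$ if

$$
y_k=1\ \ (k\in D),\qquad|y_z|\ge3\ \ (z\in Z),\qquad\sum_{z\in Z}a_zy_z=-\sum_{k\in S}a_k .
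$$

In particular, $\psi(y,S\cup Z)=0$.

**Lemma 3.** *There is $\zeta\in(0,1/2]$, depending only on $|B|$ and $\varepsilon$, with the following property. If $y$ encodes $S$ and $\max_k|\hat y_k-y_k|\le\zeta$, then $f(\hat y,S\cup Z)\ge f(\hat y,W)+\varepsilon/2$ for every other $W\subset B$.*

*Proof.* See Appendix A.

**Example 2.** Let $D=\{1,2\}$, $Z=\{3,4\}$, $a=(2,4,8,16)$ and $y=(1,1,8,y_4)$. The values $y_4=-4,\,-33/8,\,-17/4,\,-35/8$ encode $\emptyset,\{1\},\{2\},\{1,2\}$, respectively. A single covariance thus decides all edges between a node of $U$ and the set $D$.

To hide the encoded set until every key has arrived, we use additive secret sharing, a standard device from cryptography. Fix a large integer $R$. A *sharing* of an integer $\nu$ is a vector $(r_0,\dots,r_h)$, $h\ge1$, where $r_1,\dots,r_h$ are independent and uniform on $\{R+1,\dots,2R\}$ and $r_0=\nu-r_1-\dots-r_h$.

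**Lemma 4.** *The law of any proper subfamily of the shares of $\nu$ is within total variation distance $|\nu|/R$ of its law for $\nu=0$.*

*Proof.* See Appendix A.

Different sharings always use independent randomness, so these errors add. The *random code* of $S$ is obtained by sharing $-\sum_{k\in S}a_k$ among the keys and setting $y_z=r_z/a_z$ on $Z$ and $y=1$ on $D$. It encodes $S$ whenever $R\ge3\cdot2^{|B|}$.

The last lemma of this section describes what a sampler can know.

**Lemma 5.** *Fix $\sigma$ and $\Sigma_0$, and let $M$ be random. The joint law of $M$ and the lists can be realized so that each $L_t$ is a function of $M_{A_tA_t}$ and of a common seed independent of $M$.*

*Proof.* See Appendix A.

## 5 Orders chosen independently of the data

The next theorem shows that the last variable alone can select the mode from $2^{p^2/4-O(p)}$ graphs on the other variables. Its proof uses Definition 1 only at the final step.

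**Theorem 2.** *Let $p\ge4$ and $\eta\in(0,1/2)$. There are a sample size $n$ and a random covariance matrix with eigenvalues in $[1/2,2]$ such that every expansion sampler with $N$ particles, run in the order $(1,\dots,p)$, fails at level $\eta$ with probability at least*

$$
1-\eta-N\,2^{-\lfloor(p-2)^2/4\rfloor}.
$$

*Proof.* See Appendix A.

The sample size in this construction is very large. Blocks of bounded size make it polynomial, at an arbitrarily small loss in the constant $1/4$.

**Theorem 3.** *For each $\eta\in(0,1/4)$ there is $c_\eta$ such that the following holds for all large $p$ and all $n\ge p^{c_\eta}$. There is a random covariance matrix with eigenvalues in $[1/2,2]$ for which every expansion sampler with*

$$
N\le2^{(1/4-\eta)p^2}
$$

*fails at level $\eta$ with probability at least $1-\eta$. The order may have any distribution, provided it is independent of the covariance matrix and the data.*

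*Proof.* See Appendix A.

## 6 Orders chosen with hindsight

### 6.1 An upper bound

In a suitable depth-first order, the part of the mode already built is attached to the rest through only logarithmically many complete sets. It then suffices to keep one particle for each guess of these sets. The traversal is the classical one for bounding pathwidth by treewidth, compare Korach and Solel [1993]. The exchange argument is the one underlying the recursion of Kangas et al. [2014].

**Theorem 4.** *Let $H=\lfloor\log_2p\rfloor+1$. There is a deterministic expansion sampler with $N\le p^H(H+1)^p$ which, for every data matrix, succeeds for at least one order.*

*Proof.* See Appendix A.

### 6.2 A lower bound for all orders at once

**Theorem 5.** *There is $c>0$ such that, for each $\eta\in(0,1/2)$ and all large $p$, there are a sample size $n$ and a random covariance matrix with eigenvalues in $[1/2,2]$ having the following property. For every expansion sampler with*

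$$
N\le\bigl(c\log p/(\log\log p)^2\bigr)^p,
$$

*with probability at least $1-\eta$ the runs in all $p!$ orders fail at level $\eta$. This remains true if each order is run $\lfloor\exp(p^{5/4})\rfloor$ times with fresh seeds.*

*Proof.* See Appendix A.

The construction attaches trees of depth $d$ to a clique containing almost all nodes. Each clique node is adjacent to a random upper part of each tree. At a suitable time, the sampler must guess where these parts end, at a cost of about $d/\log d$ possibilities per clique node. An order chosen with hindsight can itself carry about $p\log_2p$ bits of information. We therefore use many independent trees, so that each order has a probability far below $1/p!$ of retaining the intended graph.

**Nodes.** Let $d$ be the largest even integer not exceeding $\log p/(30\log\log p)$, and put

$$
\theta=\frac{2\log d}{d},\qquad g=\lceil\log p\rceil,\qquad\rho=\lceil\sqrt p\rceil .
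$$

The set $U$ consists of $2g\rho$ disjoint rooted trees with levels $0,\dots,d$, in which every node above level $d$ has $2d^4$ children. Each tree has at most $2d^{5d}\le2p^{1/6}$ nodes. The *family* $\mathrm{fam}(x)$ of a non-leaf $x$ consists of $x$ and its children.

Put $b=\lfloor(p-|U|-d)/(2g)\rfloor$. The set $K$ consists of $g$ blocks $B=B^0\sqcup B^1$ with halves of size $b$, of *markers* $e_1,\dots,e_d$, and of fewer than $2g$ spare nodes.

Assign $\rho$ trees to each pair $(B,i)$, $i\in\{0,1\}$. For these trees, $Z=B^i$ and $D=B^{1-i}$, and the nodes of the other blocks are *foreign*. The *parity* of a foreign node is the superscript of its half. Each tree has $\ell=b(g-1)$ foreign nodes of each parity, and

$$
2\ell=p-O(p/\log p).\tag{4}
$$

**Random weights.** Perform the following steps independently for each tree and each of its foreign nodes $k$.

1. Call a non-leaf $x$ a *switch* for $k$ if its level $\mathrm{lev}(x)$ has the parity of $k$. The families of these switches are disjoint.
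2. Give each switch an independent sign $s_{xk}$, equal to $-1$ with probability $\theta$ and to $+1$ otherwise.
3. Share $s_{xk}\,p^{d-\mathrm{lev}(x)}$ among $\mathrm{fam}(x)$, with $x$ receiving $r_0$. Let $w_{yk}$ be the share of $y$.
4. Set $w_{yk}=1$ for the remaining nodes. These are the leaves for parity $0$ and the root for parity $1$.

A node $y$ is *alive* for $k$ if the path from the root to $y$, endpoints included, contains no switch with $s_{xk}=-1$.

**The matrix $M$.** The row of a tree node $x$ is defined as follows.

- (a) $M_{xy}=2$ if $y$ is the parent or a child of $x$. The entry is $0$ for all other $y\in U$ and for spare nodes.
- (b) $M_{xe_j}=2$ if $j>\mathrm{lev}(x)$, and $0$ otherwise.
- (c) On the tree's own block, the row is constantly $2$ if $x$ is not a leaf. If $x$ is a leaf, it is the random code of an independent uniform subset $S_x\subset D$.
- (d) $M_{xk}=(1+\lambda w_{xk})^{1/2}$ for foreign $k$.

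First choose $R\ge3\cdot2^{2b}$ so large that the errors of Lemma 4, summed over all sharings, are at most $e^{-p^2}$. Then choose $\lambda>0$ so that $\lambda\sum_{x,k}|w_{xk}|\le1/4$ for every outcome. Finally choose $\varepsilon>0$ so that $\varepsilon p^2(2\sum_{k\in B}a_k)^2\le\lambda/2$.

Call the pairs in (a)–(c) *rigid*, except those joining a leaf to its set $D$. Let $G_M$ be the graph in which $K$ is complete and

- a rigid pair is an edge exactly when its entry in $M$ is nonzero;
- a leaf $x$ has neighbor set $S_x$ in $D$;
- a tree node is adjacent to a foreign node $k$ exactly when it is alive for $k$.

**Lemma 6.** *The graph $G_M$ is decomposable. It is the unique maximizer of $\Lambda_M$ among the decomposable graphs in which $K$ is complete.*

*Proof.* See Appendix A.

A non-leaf is *mixed* at time $t$ if some, but not all, of its family has arrived. The signs of mixed nodes are hidden from the sampler, although they can affect edges that have already been decided.

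**Lemma 7.** *Suppose that all leaves of a tree arrive after time $t_0$. Then at some time $t\ge t_0$, either*

*(i) all nodes on some path from the root to level $d-1$ are mixed, or*

*(ii) at least $d^3$ nodes on one level are mixed.*

*Proof.* See Appendix A.

## 7 Discussion and open problems

Within Definition 1, better proposals and weights cannot improve the worst-case exponent $p^2/4$ for orders independent of the data. A search over orders can improve it, but only to $(1+o(1))p\log_2\log p$.

A sampler with a better guarantee must therefore leave this class. It could revise old edges, use later columns in its targets, or let particles follow different orders. The particle Gibbs sampler of Olsson et al. [2019] uses particle-specific orders and retains a trajectory between sweeps, so our bounds do not cover it.

The examples are worst cases built from correlations near the detection threshold. Their modes need not be the graphs of $\Sigma^{-1}$, and they do not contradict good performance on strong, sparse signals. Theorem 4 counts graph-valued particles and concerns only the mode. It does not bound the work per step, and it is not a guarantee for the particular stochastic expander of [JTE].

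We give no polynomial bound on $n$ in Theorems 2 and 5. It would be interesting to know whether the rate $(\log p)^{(1+o(1))p}$ persists at polynomial sample sizes, and what happens when $n<p$.

## Appendix

### A Proofs of the particle bounds

**Proof of Lemma 3.** Implied constants here depend only on $|B|$ and $\varepsilon$. We have $\psi(\hat y,S\cup Z)=O(\zeta^2)$, and $\hat y_k^2-1=O(\zeta)$ for $k\in D$. Every key has $\hat y_z^2-1\ge3$. Since $\psi\ge0$, a set $W$ that omits a key loses at least $3-O(\zeta)$.

Otherwise $W=S'\cup Z$ with $S'\ne S$. Then $\sum_{k\in W}a_ky_k=\sum_{S'}a_k-\sum_Sa_k$ is a nonzero integer. The denominator of $\psi$ is at most $3/2$, so the loss is at least $2\varepsilon/3-O(\zeta)$. A small $\zeta$ gives the claim. ∎

**Proof of Lemma 4.** If $r_0$ is omitted, the law does not depend on $\nu$. Otherwise some $r_j$ with $j\ge1$ is omitted. Given the remaining $r_i$ with $i\ge1$, the share $r_0$ is uniform on an interval of $R$ integers. Replacing $\nu$ by $0$ shifts this interval by $|\nu|$. ∎

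**Proof of Lemma 5.** Index the variables in the order $\sigma$. Generate each row of $X$ by applying the lower triangular Cholesky factor of $\Sigma$ to a standard normal vector, and include these vectors in the seed. The first $t$ rows of the factor depend only on $\Sigma_{A_tA_t}$. Now apply property 2 of Definition 1. ∎

**Proof of Theorem 2.** Let $Z=\{p-1,p\}$, and divide the other nodes as evenly as possible between $D$ and $U$. Take the single block $K=D\cup Z$ and any admissible $\varepsilon$. Set $M_{UU}=0$, and let the rows $M_{uK}$ be random codes of independent uniform sets $S_u\subset D$.

Edges within $U$ contribute $-1$ to (3). By Lemma 3, the unique maximizer $G_M$ is therefore the graph with $K$ complete and $\mathrm{Neig}(u)=S_u\cup Z$ for $u\in U$. It is decomposable by (F1).

At time $p-1$, one share in every row is missing. By Lemma 4, for large $R$ the joint law of $(S_u)_{u\in U}$ and $M_{A_{p-1}A_{p-1}}$ is within $\eta/2$ of a law under which they are independent and the sets are still uniform.

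If $G_M\in L_p$, then $G_M[A_{p-1}]\in L_{p-1}$, and this graph determines all the sets $S_u$. Lemma 5 gives

$$
\mathbb P(G_M\in L_p)\le N2^{-|U||D|}+\eta/2 .
$$

Since $|U||D|=\lfloor(p-2)^2/4\rfloor$, Lemma 2 with $\eta/2$ completes the proof. ∎

**Proof of Theorem 3.** Implied constants may depend on $\eta$. Put $\beta=\eta^2/8$. Fix $h\ge2$ with $(1-\beta)^h\le\beta$, and then $b$ with $b/(b+h)\ge1-\beta/2$.

Let $K$ be the union of $\lfloor p/(2(b+h))\rfloor$ blocks, each with $h$ keys and $b$ other nodes. For large $p$, there are at least $(1-\beta)p^2/4$ pairs $(u,k)$ with $u\in U$ and $k$ a non-key node of $K$. Assign all these roles to the labels in $V$ by a uniformly random permutation. Take

$$
\varepsilon=1/(2\|a_B\|^2),\qquad R=p^3,\qquad\kappa=p^{-10},\qquad m=p^{10}.
$$

Set $M_{UU}=0$. For each $u\in U$ and each block $B$, let $M_{uB}$ be the random code of an independent uniform subset of the non-key nodes of $B$. Let $P_u$ consist of these subsets and all keys. Let $G_M$ have $K$ complete and $\mathrm{Neig}(u)=P_u$. The entries of $M$ are $O(p^3)$, so Lemma 1 applies when $c_\eta\ge200$.

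*Posterior concentration.* Take $\zeta$ from Lemma 3. Products of two coordinates of a row of $X$ have uniformly bounded subexponential norms. Bernstein's inequality therefore gives, for an absolute $c_1>0$,

$$
\mathbb P\bigl(\max_{ij}|\hat M_{ij}-M_{ij}|>\zeta\bigr)\le2p^2n^{-c_1\zeta^2}.
$$

This is $o(1)$ if $c_\eta$ is large. Work outside this event. Since $Q,Q_0\succeq I$, the inverses of corresponding principal submatrices differ in norm by at most $3\kappa p$. Also $\|\hat M_u\|^2=O(p^7)$. Hence

$$
F_u(P)=\sum_Bf(\hat M_u,P\cap B)+\sum_{v\in P\cap U}(\hat M_{uv}^2-1)+O(p^{-2}).
$$

For large $p$, Lemma 3 now gives

$$
F_u(P_u)-F_u(P)\ge\frac{\varepsilon}{4(b+h)}\,|P\triangle P_u|.
$$

By Lemma 1(ii), a large enough $c_\eta$ ensures that $\phi(u|P)/\phi(u|P_u)\le p^{-3|P\triangle P_u|}$.

For each decomposable $G$ with $K$ complete, choose a numbering as in (F1) that starts with $K$. The sets $(\mathrm{pa}(u))_{u\in U}$ determine $G$, so

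$$
\sum_{G:\,K\text{ complete}}\frac{J(G)}{J(G_M)}\le\prod_{u\in U}\sum_{P\subset V\setminus\{u\}}p^{-3|P\triangle P_u|}\le(1+p^{-3})^{p^2}=1+o(1).
$$

Together with Lemma 1(i), this shows that $\Pi(G_M)=1-o(1)$ with probability $1-o(1)$.

*Hidden edges.* Let $t=\lfloor(1-\beta)p\rfloor$. Call a pair $(u,k)$ as above *hidden* if $u,k\in A_t$ and some key in the block of $k$ lies outside $A_t$. The roles in $A_t$ form a uniform random $t$-subset. Thus a pair is not hidden with probability at most

$$
2(\beta+1/p)+(1-\beta)^h\le4\beta.
$$

By Markov's inequality, with probability at least $1-\eta/2$ the number of hidden pairs is at least

$$
(1-\eta)(1-\beta)p^2/4\ge(1/4-\eta/2)p^2.
$$

Condition on the order and the roles. The edge indicators of the hidden pairs are independent fair bits, and they are determined by $G_M[A_t]$. By Lemma 4 they are independent of $M_{A_tA_t}$, up to a total variation error $O(p^2/R)$. Lemma 5 yields

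$$
\mathbb P(G_M\in L_p)\le\eta/2+N2^{-(1/4-\eta/2)p^2}+O(1/p)\le\eta/2+o(1).
$$

Combined with the concentration of the posterior, this proves the theorem. ∎

**Proof of Theorem 4.** Assign distinct powers of two to the pairs of nodes. The *best* graph in a class is the one maximizing $J$, with ties broken by the smallest sum of these numbers over the edges.

A *chain at time $t$* is a sequence $C_1,\dots,C_h\subset A_t$, with $1\le h\le H$, for which there are times $0=t_0<t_1<\dots<t_h=t$ satisfying the following condition. If $v$ arrives in $(t_{j-1},t_j]$, then $\{i:v\in C_i\}$ is either empty or an interval with left endpoint $j$. There are at most $Hp^{H-1}(H+1)^p\le p^H(H+1)^p$ chains.

For each chain, the sampler computes the best graph in $\mathcal G_{A_t}$ in which all the $C_i$ are complete. This requires only $X_{A_t}$. It puts this graph in $L_t$ if $t=1$ or if its restriction to $A_{t-1}$ lies in $L_{t-1}$.

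Let $G^*$ be the best graph in $\mathcal G_V$. Root one of its junction trees and traverse it depth first, always visiting a child with a largest subtree last. On entering a clique, list its nodes that have not yet appeared. Each clique contributes at least one node, so there are at most $p$ cliques. We show that, in the resulting order, $G^*[A_t]$ is the best graph of some chain for every $t$. Induction then gives $G^*\in L_p$.

Let $C$ be the clique in which $v_t$ is listed. Let $C_1,\dots,C_{h-1}$ be, from the top down, the proper ancestors of $C$ that still have an unvisited child, and put $C_h=C\cap A_t$. At each of these ancestors, the path to $C$ enters a subtree of at most half the size. Hence $h\le H$.

For $j<h$, let $t_j$ be the time at which $C_j$ is completed. Suppose that $v$ arrives in $(t_{j-1},t_j]$ and lies in $C_i$. Then $i\ge j$. The node $v$ is listed in the topmost clique containing it, which lies on the path from the root to $C$, at or above the clique corresponding to $C_j$. By the junction tree property, $v$ lies in all of $C_j,\dots,C_i$. So we have a chain.

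For $j<h$, let $W_j$ be the set of nodes listed in the unvisited subtrees hanging from $C_j$. Let $W_h$ consist of $C\setminus A_t$ and the nodes listed below $C$. These sets partition $V\setminus A_t$. By the junction tree property there are no edges between them, and the neighbors of $W_j$ in $A_t$ lie in $C_j$.

Let $G\in\mathcal G_{A_t}$ have all the $C_j$ complete. By (F2), the graph $G\cup\bigcup_jG^*[W_j\cup C_j]$ is decomposable, and its score is

$$
J(G)\prod_{j=1}^h\frac{J(G^*[W_j\cup C_j])}{\phi(C_j)} .
$$

Its tie-breaking sum differs from that of $G$ by a constant. The choice $G=G^*[A_t]$ gives $G^*$, so it is the best graph of the chain. ∎

**Proof of Lemma 6.** In $G_M$, every neighbor in $K$ of a non-root tree node is also a neighbor of its parent. Numbering $K$ first and then each tree from the top shows, by (F1), that $G_M$ is decomposable.

Fix a tree and a foreign node $k$. We claim that the alive nodes form the unique ancestor-closed set of maximum weight $\sum_yw_{yk}$. Define

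$$
\mathrm{val}(y)=w_{yk}+\sum_{y'\text{ child of }y}\mathrm{val}(y')^+ .
$$

This is the largest weight of an ancestor-closed subset of the subtree at $y$ that contains $y$. If $y$ is not a switch, then $\mathrm{val}(y)\ge w_{yk}>0$. Consequently, for a switch $x$ at level $j$,

$$
\mathrm{val}(x)=s_{xk}\,p^{d-j}+\sum_{y\text{ grandchild of }x}\mathrm{val}(y)^+ .
$$

By induction from the leaves, the last sum is at most the sum of $p^{d-\mathrm{lev}(y)}$ over the descendants $y$ of level at least $j+2$. This is less than $p^{d-j}$, so $\mathrm{val}(x)$ is nonzero and has the sign $s_{xk}$. The unique optimal set consists of the nodes whose entire path from the root has positive values. This proves the claim.

Write $\Lambda_M=\Lambda_1+\Lambda_2-\Psi_1-\Psi_2$. Here $\Lambda_1$ is the contribution of the rigid edges to the first sum in (3), and $\Lambda_2=\lambda\sum w_{xk}$ is that of the foreign edges. Edges between a leaf and its set $D$ contribute zero to that sum. The term $\Psi_1$ collects the $\psi$-terms of leaves on their own blocks, and $\Psi_2$ collects the other $\psi$-terms.

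We have $\Psi_1\ge0=\Psi_1(G_M)$. By the choices of $\lambda$ and $\varepsilon$, the term $\Lambda_2$ varies by at most $1/4$, and $0\le\Psi_2\le\lambda/2\le1/8$. Let $G\ne G_M$ be decomposable with $K$ complete. There are three cases.

1. *The graphs differ on a rigid pair.* Then $\Lambda_1$ drops by at least $1$, while the other terms gain at most $3/8$.

2. *They agree on rigid pairs but differ on a foreign pair.* The neighbors of each foreign node $k$ in a tree are ancestor-closed. Indeed, if a node $y$ at level $j$ were adjacent to $k$ and its parent $x$ were not, then $x,y,k,e_j$ would be a chordless cycle. By the claim and the integrality of the weights, $\Lambda_2$ drops by at least $\lambda$. The other terms gain at most $\lambda/2$.

3. *They differ only between leaves and their sets $D$.* Then only $\Psi_1$ changes, and it becomes positive by Lemma 3.

In each case $\Lambda_M(G)<\Lambda_M(G_M)$. ∎

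**Proof of Lemma 7.** Replace every arrival time before $t_0$ by $t_0$. For a set $W$ of nodes, let $I(W)$ be the half-open interval from its first to its last arrival time. This is the set of times $t\ge t_0$ at which some, but not all, of $W$ has arrived. Let $\mathcal T_y$ be the subtree rooted at $y$. Being connected, it contains a mixed node at every time in $I(\mathcal T_y)$.

Suppose that (ii) never holds. Then fewer than $d^4$ nodes are mixed at any time $t\ge t_0$.

Let $x$ have level at most $d-2$, and write $I(\mathrm{fam}(x))=[t',t'')$. Every child $y$ of $x$ arrives in $[t',t'']$. If $\mathcal T_y$ has an arrival before $t'$, it contains a mixed node at time $t'-1$. If it has an arrival after $t''$, it contains a mixed node at time $t''$. The subtrees are disjoint, so each possibility occurs for fewer than $d^4$ children. One of the $2d^4$ children therefore satisfies

$$
I(\mathrm{fam}(y))\subset I(\mathcal T_y)\subset I(\mathrm{fam}(x)).
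$$

Starting at the root, we obtain a path to level $d-1$ with nested intervals. The last interval is nonempty, because the leaves have distinct arrival times after $t_0$. Any time in it satisfies (i). ∎

**Proof of Theorem 5.** Assume that $N\le e^{-p}\theta^{-2\ell}$. By (4) and the choice of $d$, this covers the stated range for a small $c>0$. We prove that, for every fixed order and all large $p$,

$$
\mathbb P(G_M\in L_p)\le\exp(-p^{4/3}).\tag{5}
$$

A union bound then shows that, with probability $1-o(1)$, none of the at most $p!\exp(p^{5/4})$ runs retains $G_M$. Lemmas 2 and 6, with $\eta/2$ in place of $\eta$, finish the proof. The event in Lemma 2 does not depend on the order, so it does not enter the union bound.

Fix an order and use the representation of Lemma 5. Let $t_0$ be the time at which the last block node arrives, and suppose that this node lies in $B^i$. Consider the $\rho$ trees assigned to $(B,i)$. Call such a tree *late* if all its leaves arrive after $t_0$.

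*Step 1: fewer than $\rho/2$ trees are late.* Choose an early leaf $x$ from each of the other trees. At time $t_0-1$ these leaves and all of $D=B^{1-i}$ have arrived, but one key has not. The sets $S_x$ are determined by $G_M[A_{t_0-1}]$. By Lemma 4 they are independent of the visible entries of $M$, up to an error $e^{-p^2}$. Hence

$$
\mathbb P(G_M\in L_p)\le N2^{-b\rho/2}+e^{-p^2}.
$$

This implies (5), since $N\le d^p$ and $b\rho$ is of order $p^{3/2}/\log p$. From now on, at least $\rho/2$ trees are late.

*Step 2: one late tree.* Take a time $t\ge t_0$ from Lemma 7. It depends only on the order, and all foreign nodes have arrived by then. Let $Y$ be the entries of $M_{A_tA_t}$ in the rows of this tree. Let $\Xi$ be the adjacencies in $G_M$ between the arrived nodes of the tree and its foreign nodes. We show that any list of at most $N$ guesses computed from $Y$ contains $\Xi$ with probability at most

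$$
N\theta^{2\ell}+e^{-\ell/(8d^2)}+e^{-p^2}\le\exp(-p^{0.9}).\tag{6}
$$

For each mixed switch, $Y$ involves only a proper subfamily of the shares. Replace these by the corresponding shares of zero. By Lemma 4, this changes the joint law of $Y$ and the signs by at most $e^{-p^2}$. Afterwards, the signs of the mixed switches are independent of $Y$ and the other signs jointly.

All members of the family of a switch for $k$ are alive for $k$ together or not at all. A mixed family has an arrived member. Thus $\Xi$ determines whether each mixed switch is alive.

Suppose that Lemma 7(i) holds. For each of the $2\ell$ foreign nodes, the path has $d/2$ switches, all mixed. The pattern $\Xi$ identifies the first negative one, or shows that there is none. These outcomes are independent of each other and of $Y$. Each value has probability at most

$$
\max\{\theta,(1-\theta)^{d/2}\}=\theta .
$$

So $N$ guesses succeed with probability at most $N\theta^{2\ell}$.

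Suppose instead that Lemma 7(ii) holds. Take $d^3$ mixed nodes $x$ on one level, and the $\ell$ foreign nodes $k$ for which they are switches. Call $(x,k)$ *open* if no proper ancestor of $x$ is a negative switch for $k$. For large $d$, this has probability at least $(1-\theta)^{d/2}\ge1/(2d)$.

The fractions of open pairs for different $k$ are independent and lie in $[0,1]$. By Hoeffding's inequality, there are at least $\ell d^2/4$ open pairs, except with probability $e^{-\ell/(8d^2)}$.

Condition on $Y$ and on all signs other than those of the chosen pairs. This determines which pairs are open, and $\Xi$ determines the signs of the open pairs. Outside the exceptional event, each guess is therefore correct with probability at most

$$
(1-\theta)^{\ell d^2/4}\le d^{-\ell d/2}\le\theta^{2\ell}.
$$

This proves (6).

*Step 3: all late trees.* Number the late trees $1,\dots,r$ so that their times satisfy $t_1\le\dots\le t_r$. Let $\omega_j$ be the random choices made for tree $j$, and let $Y_j,\Xi_j$ be as in step 2. Let $q_j(Y_j)$ be the total conditional probability of the $N$ most likely values of $\Xi_j$ given $Y_j$. By (6), $\mathbb E\,q_j(Y_j)\le\exp(-p^{0.9})$.

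Let $E_j$ be the event that some graph in $L_{t_j}$ has the adjacencies $\Xi_j$. If $G_M\in L_p$, then all the $E_j$ occur.

Condition on the seed, on the choices for all other trees, and on $Y_1,\dots,Y_r$. The $\omega_j$ remain independent, and $\omega_j$ has its conditional law given $Y_j$. At time $t_j$, the visible entries of trees $j,\dots,r$ are contained in $Y_j,\dots,Y_r$. Hence $L_{t_j}$ and $E_1,\dots,E_{j-1}$ are determined by $\omega_1,\dots,\omega_{j-1}$. Given these as well, $E_j$ has probability at most $q_j(Y_j)$. Since the $Y_j$ are independent,

$$
\mathbb P(G_M\in L_p)\le\prod_{j=1}^r\mathbb E\,q_j(Y_j)\le\exp(-p^{0.9}\rho/2).
$$

This proves (5). ∎

**Proof of Theorem 1.** The sampler with $L_t=\mathcal G_{A_t}$ always succeeds. Bender et al. [1985] show that the proportion of labelled decomposable graphs whose nodes split into a complete set and an independent set tends to one. There are at most $2^p2^{p^2/4}$ such graphs. This gives the first two upper bounds, and Theorem 4 gives the third.

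The lower bounds follow from Theorems 2, 3 and 5, taking $\eta$ arbitrarily small in the first two. In each case, an average success probability below $1/2$ implies a success probability below $1/2$ for some fixed $\Sigma$. ∎

### B Expansion of the posterior

**Proof of Lemma 1.** For large $m$ we have $\tau\log n\le n^{-2/5}\le m^{-8}$. Since $p\le m/10$, both $\|\Sigma-\Sigma_0\|$ and, under the hypothesis on $\hat M$, $\|\hat\Sigma-\Sigma_0\|$ are at most $\tau m^2$. So $\Sigma$ and $\hat\Sigma$ have eigenvalues in $[1/2,2]$.

For a covariance matrix $A$, write $A_{v|P}$ for the conditional variance of coordinate $v$ given the coordinates in $P$. It is monotone in $A$, and $\Sigma_0\succeq I$. Hence

$$
\hat\Sigma_{v|P}=(\Sigma_0)_{v|P}\bigl(1+O(\tau m^2)\bigr).
$$

With $s=|P|$, formula (1) gives

$$
2\log\phi(v|P)=c_n+\alpha(s)-s\log n-\log|\hat\Sigma_{PP}|-(\delta+n+s)\log\hat\Sigma_{v|P},\tag{7}
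$$

where $c_n=-n\log\pi-(\delta+n)\log n$ and

$$
\alpha(s)=2\log\frac{\Gamma((\delta+n+s)/2)}{\Gamma((\delta+s)/2)}-s\log n .
$$

Log-convexity of $\Gamma$ gives $x/2\le(\Gamma(x+1/2)/\Gamma(x))^2\le x$ for $x\ge1$. Therefore $\alpha(s+1)-\alpha(s)=O(\log p)$.

(i) Sum (7) along a numbering from (F1). For some $c'_n$ not depending on $G$,

$$
2\log J(G)=c'_n-n\Delta(G)+O(n\tau m^3+p^2\log n),
$$

where

$$
\Delta(G)=\sum_v\log(\Sigma_0)_{v|\mathrm{pa}(v)}-\log|\Sigma_0| .
$$

The error term is $O(nm^{-5})$. The quantity $\Delta(G)$ is twice the Kullback–Leibler divergence of $\mathcal N(0,\Sigma_0)$ from the product of its conditional laws of $v$ given $\mathrm{pa}(v)$. It vanishes for the complete graph.

Suppose that $k,l\in K$ are not adjacent in $G$. The product law factorizes over complete sets of $G$, so it makes $k$ and $l$ conditionally independent given the rest. The divergence is then at least their conditional mutual information under $\Sigma_0$. This equals $-\frac12\log(1-\varrho^2)$, where $\varrho$ is their partial correlation.

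The diagonal entries of $Q^{-1}$ are at most $1$ and its other entries are at most $-\kappa$, so $|\varrho|\ge\kappa$. Thus $\Delta(G)\ge m^{-2}$, and $J(G)$ is at most $\exp(-n/(4m^2))$ times the score of the complete graph. Summing over at most $2^{p^2}$ graphs proves (i).

(ii) For $u\in U$ we have $\hat\Sigma_{uP}=\tau\hat M_{uP}$. Put $q=F_u(P)+|P|$, so that $0\le q\le m^3$. Then

$$
\hat\Sigma_{u|P}=\hat\Sigma_{uu}(1-r),\qquad r=\tau^2q\bigl(1+O(\tau m^2)\bigr),
$$

and consequently

$$
-(\delta+n+s)\log(1-r)=q\log n+O(m^5\tau\log n)=q\log n+O(1).
$$

Apart from $-s\log n$, the remaining terms of (7) that depend on $P$ are $\alpha(s)$, $-\log|\hat\Sigma_{PP}|$ and $-s\log\hat\Sigma_{uu}$. Each changes by $O(\log p)$ when one node is added to or removed from $P$. This proves (ii) for $P\ne P'$, and the case $P=P'$ is trivial. ∎

**Proof of Lemma 2.** For each decomposable $G$ with $K$ complete, take a numbering from (F1) that starts with $K$. The sum $\sum_{u\in U}F_u(\mathrm{pa}(u))$ is continuous in $(\hat M,Q)$ and equals $\Lambda_M(G)$ at $(M,Q_0)$. There are finitely many graphs and matrices. Hence there are $\kappa,\zeta,\gamma>0$, with $\zeta\le1$, such that $G_M$ maximizes this sum with margin $\gamma$ whenever $\max_{ij}|\hat M_{ij}-M_{ij}|\le\zeta$.

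Fix $\kappa$ and an admissible $m$, and let $n\to\infty$. Since $\hat M-M=O_{\mathbb P}((\log n)^{-1/2})$, this event has probability tending to one. On it, Lemma 1(ii) gives $J(G)/J(G_M)=O(n^{-\gamma/2})$ for every other $G$ with $K$ complete, where $p$ is held fixed. Lemma 1(i) covers the remaining graphs. ∎

## References

[JTE] Manuscript on junction tree expanders and sequential Monte Carlo structure learning in decomposable Gaussian graphical models. The source paper of this work.

M. Alekhnovich, A. Borodin, J. Buresh-Oppenheim, R. Impagliazzo, A. Magen and T. Pitassi. Toward a model for backtracking and dynamic programming. *Computational Complexity* 20, 2011.

E. A. Bender, L. B. Richmond and N. C. Wormald. Almost all chordal graphs split. *Journal of the Australian Mathematical Society* 38, 214–221, 1985.

T. Bengtsson, P. Bickel and B. Li. Curse-of-dimensionality revisited: collapse of the particle filter in very large scale systems. arXiv:0805.3034, 2008.

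A. P. Dawid and S. L. Lauritzen. Hyper Markov laws in the statistical analysis of decomposable graphical models. *Annals of Statistics* 21, 1993.

N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster and A. Krishnamurthy. Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.

P. J. Green and A. Thomas. Sampling decomposable graphs using a Markov chain on junction trees. *Biometrika* 100, 2013.

M. M. Halldórsson, K. Iwama, S. Miyazaki and S. Taketomi. Online independent sets. *Theoretical Computer Science* 289, 2002.

K. Kangas, T. Niinimäki and M. Koivisto. Learning chordal Markov networks by dynamic programming. *Advances in Neural Information Processing Systems* 27, 2357–2365, 2014.

E. Korach and N. Solel. Tree-width, path-width, and cutwidth. *Discrete Applied Mathematics* 43, 1993.

S. L. Lauritzen. *Graphical Models*. Oxford University Press, 1996.

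J. Olsson, T. Pavlenko and F. L. Rios. Bayesian learning of weakly structural Markov graph laws using sequential Monte Carlo methods. *Electronic Journal of Statistics* 13, 2019. arXiv:1805.12571.

J. Olsson, T. Pavlenko and F. L. Rios. Sequential sampling of junction trees for decomposable graphs. *Statistics and Computing* 32, 2022. arXiv:1806.00584.

G. Schwarz. Estimating the dimension of a model. *Annals of Statistics* 6, 1978.
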